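# Reconstructing Rare Attributes from Contingency Tables and the Sparse Singular Values of Random Matrices with Correlated Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks on marginal tables are governed by the $d^k\times n$ matrix $M$ whose rows are the $k$-way entry-wise products of the rows of a $d\times n$ Boolean data matrix. For constant $k$ and uniformly random data, Kasiviswanathan, Rudelson, Smith and Ullman proved that the least singular value of $M$ is $\widetilde\Omega(d^{k/2})$ when $n\le d^k/\mathrm{polylog}(n)$. Later work removed the logarithms.

We allow $n$ to be as large as $\exp(cd/\log^2 d)$ and bound the least singular values of all $s$-column submatrices at once. Let $L=\log(en/s)$ and suppose that $sL\le cd^k$. Our results are:

- With probability $1-e^{-\Omega(d)}$, every $s$-column submatrix has least singular value $\Omega\big(\min\{d^{k/2},\,d^k/\sqrt{sL^k}\}\big)$. The records need only be independent and have min-entropy $\Omega(d)$. The attributes within a record may be arbitrarily correlated.
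- For uniformly random data this bound is tight throughout the range. Earlier restricted isometry estimates reach only $sL^k\le cd^k$, where the first term is the smaller one.
- Although the singular values decay past that point, $M$ has the robust null space property in the whole range $sL\le cd^k$, which is optimal. As a result, a linear program identifies almost all of the $s$ carriers of a rare sensitive attribute from $(k+1)$-attribute tables with noise $o(\sqrt s)$.

## 1 Introduction

A reconstruction attack turns approximate statistics about a database into accurate guesses about individual records. The first such attack, by Dinur and Nissim [6], used random subset sums. Kasiviswanathan, Rudelson, Smith and Ullman [13] showed that ordinary marginal tables are enough.

Their main theorem concerns the following matrix. Let $A$ be a $d\times n$ matrix with columns $X_1,\dots,X_n\in\{0,1\}^d$, one for each individual. Let $M=A^{\odot k}$ be the $d^k\times n$ matrix of entry-wise products of $k$ rows of $A$, so that the $j$th column of $M$ is $X_j^{\otimes k}$. Suppose that $k$ is constant, the entries of $A$ are independent fair bits, and $n\le cd^k/\log^{2k-2}n$. Theorem 2.5 of [13] then says that the least singular value of $M$ is at least $cd^{k/2}/\log^{k^2+k+1}n$, except with probability $2\exp(-cd/\log^{2k-2}n)$.

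A population is often much larger than the number of published cells, and then $M$ has a kernel. The quantity that remains meaningful is the *sparse least singular value*
$$\sigma_{[s]}(M)=\min\{\|Mx\| : \|x\|=1,\ |\mathrm{supp}(x)|\le s\}.$$
For $s=n$ this is the usual least singular value. We determine its order, and we dispense with independence among the attributes.

### 1.1 Our Contributions

Throughout, $k$ is constant and $L=\log(en/s)$. Call a random $X\in\{0,1\}^d$ a *$\delta$-source* if it takes no value with probability above $e^{-\delta d}$. Examples are a string of fair bits, a fixed record with each bit flipped with constant probability, and a uniform element of any set of at least $e^{\delta d}$ records.

**(1) The Order of the Sparse Least Singular Value.** Let the columns of $A$ be independent $\delta$-sources, with $\log(en)\le cd/\log^2d$ and $sL\le cd^k$. With probability at least $1-e^{-cd}$,
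$$\sigma_{[s]}(M)\ \ge\ c\,\min\Big\{d^{k/2},\ \frac{d^k}{\sqrt{s\,L^{k}}}\Big\}\tag{1}$$
(Theorem 2.2). For fair bits the reverse inequality holds up to a constant factor (Theorem 2.3). Taking $s=n$ gives the theorem of [13] with no logarithm in the range, the bound or the probability.

**(2) Reconstruction from the Optimal Number of Cells.** Under the same hypotheses, $M$ satisfies a robust null space inequality of order $s$. This gives an efficient attack on a sensitive attribute held by at most $s$ of the $n$ individuals (Theorem 2.4).

**(3) Small Ball Probabilities for Sets of Small Width.** Both results come from one estimate, Proposition 3.7. It bounds $\Pr[Mx\in K]$ whenever the set $K$ has small width with respect to chaoses of order $k$. The estimate involves neither the operator norm of $M$ nor a covering number of $K$.

| Reference | Columns of $A$ | Range | Bound on $\sigma_{[s]}(M)$ |
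|---|---|---|---|
| [13] | fair bits | $s=n\le cd^k/\log^{2k-2}n$ | $\Omega(d^{k/2}/\log^{k^2+k+1}n)$ |
| [21] | independent bits | $s=n\le cd^k/\log_{(q)}d$ | $\Omega(d^{k/2})$ |
| [15] | independent centered entries | $s=n=(1-\epsilon)d^k/k!$ | $\Omega(d^{k/2})$ |
| [9] ($k=2$), [11] | independent centered entries | $sL^k\le cd^k$ | $\Omega(d^{k/2})$ |
| This paper | any $\delta$-sources | $sL\le cd^k$ | (1), tight for fair bits |

Table 1: *Lower bounds for constant $k$ and independent columns. Here $\log_{(q)}$ is any fixed iterate of the logarithm. Upper limits on $n$ in the last two rows are omitted.*

### 1.2 Significance of the Bounds

**A second regime.** Let $k\ge2$ and $d^k/L^k\ll s\le cd^k/L$. To our knowledge, both the order of $\sigma_{[s]}$ and the null space property are new here, even for fair bits. This regime can be polynomially wide. For $n=e^{\sqrt d}$ it runs from $s\approx d^{k/2}$ to $s\approx d^{k-1/2}$. By Theorem 2.3, no restricted isometry bound can hold there.

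**The hypotheses.** A matrix with the null space property of order $s$ must have $\Omega(sL)$ rows [10]. So the condition $sL\le cd^k$ in contribution (2) is optimal up to the constant.

Linear min-entropy is also necessary for identically distributed columns. If some value has probability $p$, then two columns coincide with probability at least $p^2$. Hence (1) with $s\ge2$ forces $p\le e^{-cd/2}$.

**What is left open.** Repeated columns force $\log n=O(d)$, and we do not treat $d/\log^2d\lesssim\log n\lesssim d$. We also do not optimize $c$. In particular, we do not recover the sharp constant that [15] obtains for $s=n$ and independent entries.

### 1.3 Known Bounds for Entry-wise Products

Rudelson [21] removed all the losses in [13] except an iterated logarithm in the range of $n$. Kogan, Nandy and Huang [15] found the limiting extreme singular values for independent centered entries and $n\asymp d^k$. Luh [17] proved linear independence of random sign tensors up to the exact dimension. For perturbed or dependent coordinates, Bhaskara et al. [3] and Anari et al. [1] proved inverse-polynomial lower bounds.

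For $n>d^k$, restricted isometry bounds for $k=2$ are due to Khanna and Murthy [14] and to Fengler and Jung [9]. The latter reach $sL^2\le cd^2$. The theorem of Guédon et al. [11] on independent heavy-tailed columns gives $sL^k\le cd^k$ when applied to decoupled centered tensors.

A gap between restricted isometry and sparse recovery is known for heavy-tailed matrices with independent rows [7]. That argument relies on the independence of the rows, which $M$ lacks.

The passage from a null space inequality to $\ell_1$ decoding is standard [4]. Earlier attacks based on linear programming appear in [5, 6, 8, 12].

### 1.4 Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_{S_p}$ for the Schatten norms. The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$.

For $x\in\mathbb R^n$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x_m^*$ is the $m$th largest of the $|x_j|$. The Euclidean unit ball of $\mathbb R^{d^k}$ is $\mathbb B$. Every column of $M$ has norm at most $d^{k/2}$.

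We use two published results.

**Bonami's inequality** [20, Theorem 9.21]. If $f$ is a polynomial of degree at most $m$ in independent uniform signs and $p\ge2$, then $\|f\|_{L^p}\le(p-1)^{m/2}\|f\|_{L^2}$.

**The majorizing measure theorem** [23]. There is an absolute constant $C_0$ with the following property. Every finite subset $T$ of a Euclidean space carries a probability measure $\mu$ such that, for all $y\in T$,
$$\int_0^\infty\sqrt{\log\frac1{\mu(\mathrm{Ball}(y,r))}}\,dr\ \le\ C_0\,\mathbb E\max_{v\in T}\langle g,v\rangle .$$
Here $g$ is a standard Gaussian vector.

### 1.5 Organization of the Paper

Section 2 describes the attack and states the main theorems. Section 3 proves the lower bound. Appendix A proves the matching upper bound.

## 2 Lower Bounds on Noise for Protecting a Rare Attribute

Consider a database with $n$ records. The $j$th record consists of $d$ public attributes $X_j$ and one sensitive bit $\chi_j$. At most $s$ of the sensitive bits equal $1$.

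### 2.1 The Sparse Reconstruction Problem

The adversary knows $A$ and a vector $y$ with $\|y-M\chi\|_\infty\le\beta$. It solves the linear program
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad\|Mx-y\|_\infty\le\beta,$$
and rounds each coordinate of the solution $\hat x$ to the nearer of $0$ and $1$.

**Proposition 2.1 (Sparse reconstruction attack).** *If $M$ satisfies part (b) of Theorem 2.2 below, then the attack errs in at most $24C\beta\sqrt s$ coordinates.*

*Proof.* Let $v=\hat x-\chi$ and $S=\mathrm{supp}(\chi)$. Both $\hat x$ and $\chi$ are feasible, so $\|Mv\|\le2\beta d^{k/2}$. Since $\|\hat x\|_1\le\|\chi\|_1$, we have $\|v_{S^c}\|_1\le\|v_S\|_1$. Therefore
$$\|v\|_1\le2\|v_S\|_1\le\tfrac23\|v\|_1+4C\beta\sqrt s,$$
which gives $\|v\|_1\le12C\beta\sqrt s$. Each rounding error contributes at least $1/2$ to $\|v\|_1$. □

**Theorem 2.2 (Sparse Least Singular Value).** *For every integer $k\ge1$ and every $\delta>0$ there are $c,C>0$ with the following property. Let $1\le s\le n$ and $L=\log(en/s)$, and assume that*
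$$\log(en)\le\frac{cd}{\log^2d}\qquad\text{and}\qquad sL\le cd^k .\tag{2}$$
*Let the columns of the $d\times n$ matrix $A$ be independent $\delta$-sources, not necessarily identically distributed, and let $M=A^{\odot k}$. Then with probability at least $1-e^{-cd}$ both of the following hold.*

*(a) We have*
$$\sigma_{[s]}(M)\ge c\min\Big\{d^{k/2},\frac{d^k}{\sqrt{sL^k}}\Big\}.$$

*(b) For all $x\in\mathbb R^n$ and all $S\subseteq[n]$ with $|S|\le s$,*
$$\|x_S\|_1\le\tfrac13\|x\|_1+C\sqrt s\,d^{-k/2}\|Mx\|.$$

**Theorem 2.3 (Tightness).** *Let $A$ have independent fair bits as entries, let $1\le s\le n\le e^{d-1}$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$,*
$$\sigma_{[s]}(M)\le\frac{4(k+1)k^k}{\epsilon}\,\min\Big\{d^{k/2},\frac{d^k}{\sqrt{sL^k}}\Big\}.$$

### 2.2 Consequences for Marginal Tables

**Theorem 2.4 (Rare Attribute Non-Privacy).** *Let the public attributes and the parameters be as in Theorem 2.2. With probability at least $1-e^{-cd}$, the following holds for every sensitive column $\chi$ with at most $s$ ones. Suppose that the $(k+1)$-attribute marginal tables involving the sensitive attribute are released with error at most $\beta$ per cell. Then a polynomial time adversary who knows the public attributes recovers all but $O_{k,\delta}(\beta\sqrt s)$ entries of $\chi$.*

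*Proof.* An entry of $M\chi$ counts the records in which the sensitive attribute and at most $k$ given public attributes all equal $1$. It is therefore a sum of at most $2^k$ released cells. Apply Theorem 2.2(b) and Proposition 2.1 with $2^k\beta$ in place of $\beta$. □

Thus noise $o(\sqrt s)$ leaves only $o(s)$ false positives and false negatives. The sensitive column may depend on the public data in any way. For $n\gg d^k$, the attack of [13] sets all but about $d^k$ of the public records to zero. Here all $n$ records are drawn from the population.

## 3 Lower Bounding the Sparse Least Singular Value: Proof of Theorem 2.2

The main difficulty is that a few large coordinates of $x$ might be cancelled by many small ones. There are about $e^{sL}$ possible supports for the small coordinates, while a single column supplies only $d$ random bits. A union bound over the supports therefore fails. The operator norm of $M$, which is used for this purpose in [13, 21] after centering, is too large for general sources.

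Instead we collect all possible contributions of the other columns into one set $K$, and show that the contribution of a block of coordinates avoids $K$. Section 3.1 reduces the problem to sources with a convenient block structure. Section 3.2 treats the last block, in which the relevant part of $X^{\otimes k}$ is linear. Section 3.3 proves the small ball estimate, and Section 3.4 derives the theorem.

**Notations.** All constants depend only on $k$ and $\delta$. The constant $c$ in (2) is chosen last. Since (2) implies $d^k\ge1/c$, we may assume that $d$ is as large as we like. We may also assume $\delta<1$. Put
$$\kappa=\frac{\delta}{8k},\qquad b=\log\frac2\kappa,\qquad\alpha=\frac{\kappa}{2b}.$$
Then $b\ge1$ and $\alpha<1$.

### 3.1 Reduction to Regular Sources

Cut $[d]$ into $q\le2/\kappa$ consecutive intervals, each with at most $\kappa d$ elements.

**Definition 3.1 (Regular source).** *A random $X\in\{0,1\}^d$ is* regular *if it splits into consecutive blocks $X=(X^1,\dots,X^k)$, each occupying a fixed union of these intervals, such that:*

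*(R1) Given any value of $X^1,\dots,X^{a-1}$, the block $X^a$ takes no value with probability above $e^{-\kappa d}$.*

*(R2) Given any value of $X^1,\dots,X^{k-1}$, there is a vector $v$ such that $\mathbb E\,e^{\langle\theta,X^k-v\rangle}\le e^{\|\theta\|^2/(4\kappa)}$ for all $\theta$.*

The positions of the blocks form the *pattern* of $X$. There are at most $q^k$ patterns.

Splitting a source into blocks is a standard step in randomness extraction [19]. Decompositions into concentrated components were developed by Austin [2]. The version we need has a short proof.

**Lemma 3.2.** *The law of a $\delta$-source is a mixture of regular laws and one further law of weight at most $e^{-\delta d/2}$.*

*Proof.* We first show that every $T\subseteq\{0,1\}^d$ with $|T|\ge e^{\delta d/2}=e^{4k\kappa d}$ supports a regular law. We consider only prefixes that end at an interval boundary.

Put $T_k=T$. Let $a\ge2$, and suppose that $T_a$ consists of at least $e^{4a\kappa d}$ strings of equal length. Call a prefix *heavy* if at least $e^{2\kappa d}$ members of $T_a$ extend it. The empty prefix is heavy and a full string is not.

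A given prefix is the longest heavy prefix of at most $2^{\kappa d}e^{2\kappa d}\le e^{3\kappa d}$ members of $T_a$. So at least $|T_a|e^{-3\kappa d}/q\ge e^{4(a-1)\kappa d}$ heavy prefixes have the same length. Let $T_{a-1}$ be the set of these prefixes. Finally, let $T_0$ consist of the empty string.

Every member of $T_{a-1}$ now has at least $e^{2\kappa d}$ extensions in $T_a$. For $a<k$, let $X^a$ be a uniformly random extension.

For the last block, let $E$ be the set of available extensions, and let $v$ maximize
$$F(v)=\sum_{x\in E}e^{-\kappa\|x-v\|^2}.$$
Give $x\in E$ the probability $e^{-\kappa\|x-v\|^2}/F(v)$. Then (R1) holds because $F(v)\ge F(0)\ge|E|e^{-\kappa d}\ge e^{\kappa d}$. Property (R2) is a restatement of $F(v+\theta/(2\kappa))\le F(v)$.

Now start from the law of a $\delta$-source. As long as the remaining mass exceeds $e^{-\delta d/2}$, its support has at least $e^{\delta d/2}$ points. Subtract the largest multiple of a regular law on that support that leaves a nonnegative measure. Each step shrinks the support, so the process terminates. □

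Choose a mixture component for each column independently. With probability at least $1-ne^{-\delta d/2}$ all the components are regular. We condition on these choices. **For the rest of Section 3, the columns of $A$ are independent and regular.**

### 3.2 Estimates for the Last Block

In this subsection $U$ is an $m\times d'$ Boolean matrix, with $d'\le d$ and independent rows $U_j$. No row takes a value with probability above $e^{-\kappa d}$, and each row satisfies the inequality in (R2).

The first lemma follows the decoupling proof of the Hanson–Wright inequality in [22].

**Lemma 3.3.** *There is $c_1>0$ such that, for every orthogonal projection $P$ of rank $i\ge1$ on $\mathbb R^m$ and every fixed matrix $V$,*
$$\Pr\big[\|P(U-V)\|_{HS}^2\le c_1id\big]\le e^{-c_1id}.$$

*Proof.* Let $\Delta=U-U'$, where $U'$ is an independent copy of $U$. The rows of $\Delta$ satisfy $\mathbb Ee^{\langle\theta,\Delta_j\rangle}\le e^{\|\theta\|^2/(2\kappa)}$. Write $\|P\Delta\|_{HS}^2=\Sigma_0+\Sigma_1$, where
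$$\Sigma_0=\sum_jP_{jj}\|\Delta_j\|^2,\qquad\Sigma_1=\sum_{j\ne j'}P_{jj'}\langle\Delta_j,\Delta_{j'}\rangle .$$

Summing over the values of $U_j$ gives
$$\mathbb Ee^{-b\|\Delta_j\|^2}\le e^{-\kappa d}(1+e^{-b})^d\le e^{-\kappa d/2}.$$
We have $0\le P_{jj}/b\le1$ and $\sum_jP_{jj}=i$. By independence and Jensen's inequality, $\mathbb Ee^{-\Sigma_0}\le e^{-\alpha id}$. Hence
$$\Pr[\Sigma_0\le\alpha id/2]\le e^{-\alpha id/2}.$$

For a uniformly random $I\subseteq[m]$,
$$\Sigma_1=4\,\mathbb E_I\sum_{j\in I,\,j'\notin I}P_{jj'}\langle\Delta_j,\Delta_{j'}\rangle .$$
For fixed $I$, the inner sum equals $\langle\zeta,Q\zeta'\rangle$, where $\zeta$ and $\zeta'$ concatenate the rows of $\Delta$ inside and outside $I$. The matrix $Q$ has operator norm at most $1$, and $\|Q\|_{HS}^2\le id$. Let $g$ be an independent standard Gaussian vector. For $0<t\le\kappa/8$,
$$\mathbb Ee^{-4t\langle\zeta,Q\zeta'\rangle}\le\mathbb Ee^{8t^2\|Q\zeta'\|^2/\kappa}=\mathbb Ee^{4t\langle g,Q\zeta'\rangle/\sqrt\kappa}\le\mathbb Ee^{8t^2\|Q^\top g\|^2/\kappa^2}\le e^{16t^2id/\kappa^2}.$$
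By Jensen's inequality the same bound holds for $\mathbb Ee^{-t\Sigma_1}$. With $t=\alpha\kappa^2/128$ we get
$$\Pr[\Sigma_1\le-\alpha id/4]\le e^{-t\alpha id/8}.$$

Finally, by the triangle inequality,
$$\Pr\big[\|P(U-V)\|_{HS}^2\le\alpha id/16\big]^2\le\Pr\big[\|P\Delta\|_{HS}^2\le\alpha id/4\big]\le2e^{-t\alpha id/8}.$$
Since $d$ is large, the lemma follows. □

We next combine these estimates over all ranks $i$. The majorizing measure theorem lets us do so without losing a logarithm.

**Lemma 3.4.** *There is $c_2>0$ with the following property. Let $B$ be an $m\times m$ matrix, let $t\ge0$, and let $\mathcal E$ be a set of Boolean matrices with $\Pr[U\in\mathcal E]\ge e^{-c_2td}$. If $G$ is an $m\times d'$ standard Gaussian matrix, then*
$$\mathbb E\max_{V\in\mathcal E}\langle G,BV\rangle\ \ge\ c_2\,d\sum_{i\ge t}\sigma_i(B).$$

*Proof.* Let $T=\{BV:V\in\mathcal E\}$, and let $\mu$ be the measure on $T$ given by the majorizing measure theorem. Let $\nu$ be the law of $BU$ conditioned on $U\in\mathcal E$. Put $r_i=\sigma_i(B)\sqrt{c_1id}$.

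Fix $i\ge t$ and $0<r\le r_i$. If $P$ projects onto the top $i$ right singular vectors of $B$, then
$$\|B(U-V)\|_{HS}\ge\sigma_i(B)\|P(U-V)\|_{HS}.$$
Take $c_2\le c_1/2$. By Lemma 3.3, every ball of radius $r$ centered in $T$ has $\nu$-measure at most $e^{-c_1id/2}$. Fubini's theorem then gives
$$\mathbb E_{y\sim\nu}\,\mu(\mathrm{Ball}(y,r))\le e^{-c_1id/2}.$$
So $\mu(\mathrm{Ball}(y,r))\le e^{-c_1id/4}$ with $\nu$-probability at least $1/2$, and
$$\Phi(r):=\mathbb E_{y\sim\nu}\sqrt{\log\frac1{\mu(\mathrm{Ball}(y,r))}}\ \ge\ \frac14\sqrt{c_1id}.$$

Apply this with the largest $i\ge t$ for which $r_i\ge r$, if there is one. Since $\sum_{j\le i}j^{-1/2}\le2\sqrt i$, we obtain
$$\Phi(r)\ge\frac{\sqrt{c_1d}}8\sum_{i\ge t:\ r_i\ge r}i^{-1/2}\qquad\text{for all }r>0 .$$
Integrating over $r$ gives $C_0\,\mathbb E\max_{V\in\mathcal E}\langle G,BV\rangle\ge\frac{c_1d}{8}\sum_{i\ge t}\sigma_i(B)$. □

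### 3.3 Small Ball Probability for Sets of Small Width

**Definition 3.5 (Width).** *A* test tensor *is a mean zero random vector $\Psi\in\mathbb R^{d^k}$ such that $\|\langle\Psi,v\rangle\|_{L^p}\le p^{k/2}\|v\|$ for all $v$ and all $p\ge2$. The* width *of a nonempty bounded set $K\subseteq\mathbb R^{d^k}$ is*
$$w(K)=\sup_\Psi\ \mathbb E\sup_{v\in K}\langle\Psi,v\rangle,$$
*where $\Psi$ ranges over all test tensors.*

Width is translation invariant, positively homogeneous, and subadditive under Minkowski sums.

**Lemma 3.6.** *We have $w(\mathbb B)\le(2d)^{k/2}$. Moreover, let $M_0$ be a fixed matrix with at most $n$ columns, each of norm at most $d^{k/2}$, and let $1\le r\le n$. Then*
$$w\big(\{M_0v:\|v\|\le1,\ \|v\|_1\le\sqrt r\}\big)\le2\sqrt r\,\big(2d\log(en/r)\big)^{k/2}.$$

*Proof.* The first claim follows from $\mathbb E\|\Psi\|^2\le2^kd^k$.

For the second, let $p=2\log(en/r)\ge2$, and let $p'$ be the conjugate exponent. By interpolation,
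$$\|v\|_{p'}\le\|v\|_1^{1-2/p}\|v\|^{2/p}\le r^{1/2-1/p}.$$
Also $\mathbb E\|M_0^\top\Psi\|_p\le n^{1/p}(pd)^{k/2}$. Apply Hölder's inequality and note that $(n/r)^{1/p}\le\sqrt e$. □

**Proposition 3.7 (Small ball estimate).** *There is $c_3\in(0,1)$ with the following property. Let $x,z\in\mathbb R^n$ satisfy $z\ne0$ and $|x_j|\ge|z_j|$ for all $j$, and let*
$$0<\ell\le\min\{\|z\|^2/\|z\|_\infty^2,\ d^{k-1}\}.$$
*If $K$ is a fixed set with $w(K)\le c_3d^k\|z\|$, then $\Pr[Mx\in K]\le e^{-c_3\ell d}$.*

*Proof.* Some set $J\subseteq\mathrm{supp}(z)$ of columns with a common pattern has $\|z_J\|^2\ge q^{-k}\|z\|^2$. Conditioning on the columns outside $J$ merely translates $K$. Replacing $x,z,\ell$ by $x_J,z_J,q^{-k}\ell$ affects only the value of $c_3$. After rescaling, we may therefore assume that all columns have the same pattern, that $\|z\|=1$, and that $0<z_j^2\le1/\ell$ for all $j$.

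Let $\mathcal E$ be the event $Mx\in K$, and suppose that $\Pr[\mathcal E]\ge e^{-\epsilon\ell d}$. We will show that
$$w(K)\ge c_2d^k\Big(\alpha^{k-1}-\epsilon-(2\epsilon/c_2)^{1/4}\Big).\tag{3}$$
For a small constant $\epsilon$ the right side is at least $c_2\alpha^{k-1}d^k/2$, so (3) implies the proposition.

**Step 1: a test tensor adapted to $\mathcal E$.** We use a sequential coupling, in the manner of Marton [18]. Let $\nu$ be the law of $A$ conditioned on $\mathcal E$. Sample the blocks $X_j^a$ with $a<k$ from $\nu$, one block at a time, in order of increasing $a$. Sample each block one bit at a time, as follows.

Let $p$ be the $\nu$-probability that the next bit is $1$, given the earlier bits. Draw a fresh uniform $\upsilon\in[0,1]$. Set the bit to $1$ exactly when $\upsilon\le p$. Attach to it the sign $+1$ if $\upsilon\le1/2$, and $-1$ otherwise.

The signs are independent and uniform, and
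$$\mathbb E[\text{sign}\cdot\text{bit}\mid\text{past}]=\min(p,1-p).\tag{4}$$

Let $\omega$ denote the outcome of this process, and let $\xi_j^a$ be the vector of signs attached to $X_j^a$. Let $g_j$ be the rows of a standard Gaussian matrix $G$ that is independent of $\omega$, with columns indexed by the last block. Put
$$Y_j=X_j^1\otimes\cdots\otimes X_j^{k-1},\qquad W_j=\xi_j^1\otimes\cdots\otimes\xi_j^{k-1},\qquad\Psi=\sum_jz_j\,W_j\otimes g_j .$$
An empty product is $1$. We regard $\Psi$ as an element of $\mathbb R^{d^k}$ supported on the product of the $k$ blocks.

We check that $\Psi$ is a test tensor. It has mean zero. Given $v$, let $v_1,v_2,\dots$ be the slices, along the last index, of the restriction of $v$ to this product. Conditionally on $\omega$, the variable $\langle\Psi,v\rangle$ is a centered Gaussian with variance $\sum_{j,i}z_j^2\langle W_j,v_i\rangle^2$. The triangle inequality in $L^{p/2}$ and Bonami's inequality give
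$$\|\langle\Psi,v\rangle\|_{L^p}^2\le p\sum_{j,i}z_j^2\,\|\langle W_j,v_i\rangle\|_{L^p}^2\le p^k\|v\|^2 .$$

**Step 2: reduction to singular values.** Fix $\omega$. Let $\mathcal E_\omega$ be the set of matrices $V$ whose rows, used as last blocks, complete the sampled blocks to an outcome in $\mathcal E$. Let $\pi(\omega)>0$ be the probability of $\mathcal E$ under the original law, given the sampled blocks.

For the completion by $V\in\mathcal E_\omega$ we have $Mx\in K$ and
$$\langle\Psi,Mx\rangle=\langle G,B'V\rangle,\qquad\text{where }B'_{ij}=z_ix_j\langle W_i,Y_j\rangle .$$
Let $B_{ij}=z_iz_j\langle W_i,Y_j\rangle$. Then $B$ is $B'$ times a diagonal contraction, so $\sigma_i(B')\ge\sigma_i(B)$ for all $i$.

Under the original law, the last blocks are conditionally independent and satisfy the assumptions of Section 3.2. Apply Lemma 3.4 with $t=t(\omega)=\log(1/\pi(\omega))/(c_2d)$, and average over $\omega$:
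$$w(K)\ge c_2d\Big(\mathbb E\|B\|_{S_1}-\mathbb E\sum_{i<t}\sigma_i(B)\Big).\tag{5}$$
The sampled blocks have density $\pi/\Pr[\mathcal E]$ with respect to their original law. Hence $\mathbb E[1/\pi]\le1/\Pr[\mathcal E]$, and Jensen's inequality gives $\mathbb E\,t\le\epsilon\ell/c_2$.

**Step 3: the top singular values contribute little.** Write $B=\mathbf W^\top\mathbf Y$, where $\mathbf W$ and $\mathbf Y$ have columns $z_jW_j$ and $z_jY_j$. Then $\|\mathbf Y\|_{S_2}^2\le d^{k-1}$. Since the signs are independent and $\ell\le d^{k-1}$,
$$\mathbb E\|\mathbf W\|_{S_4}^4=\sum_{i,j}z_i^2z_j^2\,\mathbb E\langle W_i,W_j\rangle^2\le\frac{d^{2k-2}}{\ell}+d^{k-1}\le\frac{2d^{2k-2}}\ell .$$
By Hölder's inequality for sequences and for Schatten norms,
$$\sum_{i<t}\sigma_i(B)\le t^{1/4}\|B\|_{S_{4/3}}\le t^{1/4}\|\mathbf W\|_{S_4}\|\mathbf Y\|_{S_2}.$$
Taking expectations and using Hölder's inequality once more,
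$$\mathbb E\sum_{i<t}\sigma_i(B)\le(2\epsilon/c_2)^{1/4}\,d^{k-1}.\tag{6}$$

**Step 4: the diagonal of $B$ is large.** Consider the conditional law of $X_j^a$ under $\nu$, given the previously sampled blocks. Let $D_j^a$ be its relative entropy with respect to the corresponding original conditional law. By the chain rule,
$$\sum_{j}\sum_{a<k}\mathbb ED_j^a\le\log\frac1{\Pr[\mathcal E]}\le\epsilon\ell d .\tag{7}$$
By (R1) and the independence of the columns, the original conditional law has no atom above $e^{-\kappa d}$. So the conditional law under $\nu$ has Shannon entropy at least $\kappa d-D_j^a$.

By Gibbs' inequality, a bit with mean $p$ has entropy at most
$$b\min(p,1-p)+\log(1+e^{-b})\le b\min(p,1-p)+\kappa/2.$$
Sum this over the bits of $X_j^a$ and use (4). We obtain
$$\mathbb E\big[\langle\xi_j^a,X_j^a\rangle\mid\text{past}\big]\ge\frac{\kappa d/2-D_j^a}{b}\ge\alpha d-D_j^a .$$

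Let $\Pi_j^a=\prod_{a'\le a}\big(|\langle\xi_j^{a'},X_j^{a'}\rangle|/d\big)$, with $\Pi_j^0=1$. These variables lie in $[0,1]$, and $\Pi_j^{a-1}$ is determined before $X_j^a$ is sampled. Hence
$$\mathbb E\Pi_j^a\ge\alpha\,\mathbb E\Pi_j^{a-1}-\mathbb ED_j^a/d .$$
Iterate this, and use (7) together with $z_j^2\le1/\ell$:
$$\mathbb E\|B\|_{S_1}\ge\mathbb E\sum_j|B_{jj}|=d^{k-1}\sum_jz_j^2\,\mathbb E\Pi_j^{k-1}\ge(\alpha^{k-1}-\epsilon)\,d^{k-1}.\tag{8}$$

Inequalities (5), (6) and (8) give (3). □

### 3.4 Assembling the Proof of Theorem 2.2

We discretize by random rounding, as in Maurey's empirical method and in Livshyts [16]. For $a>0$ and an integer $N\ge1$, let
$$\mathcal N(a,N)=\{y\in(a/N)\mathbb Z^n:\|y\|_1\le3a\}.$$
This set has at most $2^{3N}\binom{n+3N}{3N}$ elements, so
$$\log|\mathcal N(a,N)|\le12N\log(2+n/N).\tag{9}$$
The right side of (9) increases with $N$.

**Lemma 3.8.** *For every value of $M$ and every $x$ with $\|x\|_1\le a$, there is $y\in\mathcal N(a,N)$ such that*
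$$\|x-y\|_\infty\le\frac aN,\qquad\|x-y\|\le\frac{2a}{\sqrt N},\qquad\|M(x-y)\|\le\frac{2a\,d^{k/2}}{\sqrt N}.$$

*Proof.* Round the coordinates independently to adjacent multiples of $a/N$, so that $\mathbb Ey=x$. Then $\mathbb E|y_j|=|x_j|$ and $\mathrm{Var}(y_j)\le a|x_j|/N$. Therefore
$$\mathbb E\|y\|_1\le a,\qquad\mathbb E\|x-y\|^2\le a^2/N,\qquad\mathbb E\|M(x-y)\|^2\le a^2d^k/N.$$
By Markov's inequality, some requirement fails with probability at most $\frac13+\frac14+\frac14<1$. □

The null space inequality needs Proposition 3.7 only for Euclidean balls.

**Lemma 3.9.** *If the constant in (2) is small enough, then part (b) of Theorem 2.2 fails with probability at most $se^{-c_3d/2}$.*

*Proof.* Let $c_4=2^{-k/2}c_3$ and $R=\lceil(27/c_4)^2\rceil$. For $1\le m\le s$ put
$$N_m=R\min\{m\lceil\log^2(es)\rceil,\ s\},$$
so that $N_m\ge m$.

Fix $y$ with $y_m^*>0$. Let $z$ equal $y_m^*$ on the $m$ largest coordinates of $y$ and $0$ elsewhere. Proposition 3.7, applied with $K=c_4d^{k/2}\|z\|\,\mathbb B$, shows that
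$$\|My\|\ge c_4d^{k/2}\sqrt m\,y_m^*\tag{10}$$
fails with probability at most $\exp(-c_3\min\{md,d^k\})$. If $y_m^*=0$, then (10) is trivial.

By (9), (2) and $s\le d^k$,
$$\log|\mathcal N(1,N_m)|\le24R\min\big\{m\lceil\log^2(es)\rceil\log(en),\ sL\big\}\le\tfrac{c_3}2\min\{md,d^k\}.$$
So, except with probability $se^{-c_3d/2}$, inequality (10) holds for all $m\le s$ and all $y\in\mathcal N(1,N_m)$.

Assume that it does, and let $\|x\|_1=1$. For each $m$, take $y\in\mathcal N(1,N_m)$ from Lemma 3.8. Then
$$x_m^*\le y_m^*+\frac1{N_m}\le\frac{\|Mx\|}{c_4d^{k/2}\sqrt m}+\frac{3}{c_4\sqrt{mN_m}} .$$
Moreover,
$$\sum_{m\le s}\frac1{\sqrt{mN_m}}\le\frac1{\sqrt R}\sum_{m\le s}\Big(\frac1{m\log(es)}+\frac1{\sqrt{ms}}\Big)\le\frac3{\sqrt R}.$$
Summing over $m$ gives $\sum_{m\le s}x_m^*\le\frac13+\frac2{c_4}\sqrt s\,d^{-k/2}\|Mx\|$. This is (b) with $C=2/c_4$. □

Lemma 3.9 gives a good lower bound on $\|Mx\|$ for sparse unit vectors of large $\ell_1$ norm. The next lemma treats those of small $\ell_1$ norm.

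**Lemma 3.10.** *There are $c_5,\gamma\in(0,1)$ with the following property. Let $\log(en)\le d/\log^2d$, and let $r\in[n]$ satisfy $r\log^k(en/r)\le c_5d^k$. Then, except with probability $e^{-c_3d/4}$, every unit vector $x$ with $\|x\|_1\le\sqrt r$ satisfies $\|Mx\|>\gamma d^{k/2}$.*

*Proof.* Put
$$h=4k+1,\qquad\gamma=\frac{c_3}{2^{k/2+3}\sqrt h},\qquad N=\lceil4/\gamma^2\rceil\,r,\qquad u=\sqrt{\frac d{\log(en)}} .$$
By hypothesis $u\ge\log d$.

We first check that $r\le u^{4k}$. If $\log(en)\le\sqrt d$, this holds because $r\le d^k$ and $u^4\ge d$. Otherwise $\log(en/r)\ge\frac12\log(en)$, so $r\le(2u^2)^k\le u^{4k}$. Since $d$ is large, it follows that $3N<u^h$.

**Step 1: isolating one block of coordinates.** Suppose that $\|x\|=1$, $\|x\|_1\le\sqrt r$ and $\|Mx\|\le\gamma d^{k/2}$. Lemma 3.8 gives $y\in\mathcal N(\sqrt r,N)$ with $\frac12\le\|y\|\le\frac32$ and $\|My\|\le2\gamma d^{k/2}$.

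The vector $y$ has at most $3N$ nonzero coordinates. Order them by decreasing magnitude, and group those with ranks in $[u^a,u^{a+1})$ for each $0\le a<h$. For one of these groups $J$, the vector $z=y_J$ has $\|z\|^2\ge1/(4h)$. We also have $\|z\|_\infty^2\le\frac94u^{-a}$ and $|J|\le u^{a+1}$. Therefore
$$z\in\mathcal N(\sqrt r,N),\qquad\|z\|\ge\frac1{2\sqrt h},\qquad\frac{\|z\|^2}{\|z\|_\infty^2}\ge\frac{|\mathrm{supp}(z)|}{9hu}.\tag{11}$$
Furthermore, $Mz=My-M(y-z)$ lies in the set
$$K_J=\{Mv:\ v_J=0,\ \|v\|\le3,\ \|v\|_1\le3\sqrt r\}+2\gamma d^{k/2}\,\mathbb B .$$

**Step 2: a fixed block.** Fix $z$ satisfying (11), with support $J$ of size $m$. Condition on the columns outside $J$, which determines $K_J$. By Lemma 3.6, if $c_5$ is small enough,
$$w(K_J)\le2^{k/2}\big(6\sqrt{c_5}+2\gamma\big)d^k\le\frac{c_3d^k}{2\sqrt h}\le c_3d^k\|z\|.$$
Proposition 3.7, applied to the columns in $J$, gives
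$$\Pr[Mz\in K_J]\le e^{-c_3\ell_md},\qquad\text{where }\ \ell_m=\min\Big\{\max\Big(1,\frac m{9hu}\Big),\ d^{k-1}\Big\}.$$

**Step 3: the union bound.** We count the vectors $z$ with $m$ nonzero coordinates in two ways. First, their number is at most $(6Nn)^m$. We have $\log(6Nn)=O(\log(en))=O(d/u^2)$, so for large $d$ this number is at most $\exp(c_3md/(18hu))$.

Second, by (9), their number is at most $\exp(24N\log(en/r))$. This is at most $\exp(c_3d^k/2)$ if $c_5$ is small enough.

Together the two counts give at most $e^{c_3\ell_md/2}$ vectors. Since $\ell_m\ge1$, the total failure probability is at most $3Ne^{-c_3d/2}\le e^{-c_3d/4}$. □

*Proof of Theorem 2.2.* Choose $\eta\in(0,1)$ with $\eta\,(k+\log(2/\eta))^k\le c_5$, and let
$$r=\min\{s,\ \lfloor\eta(d/L)^k\rfloor\}.$$
By (2) we have $d/L\ge\log^2d$, so $r\ge1$. Since $sL\le d^k$, we have $s/r\le2L^{k-1}/\eta$. Hence
$$\log(en/r)=L+\log(s/r)\le L\,(k+\log(2/\eta)),$$
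and $r\log^k(en/r)\le c_5d^k$.

Thus Lemmas 3.9 and 3.10 both apply. Including the exceptional event of Section 3.1, their conclusions fail with probability at most
$$ne^{-\delta d/2}+se^{-c_3d/2}+e^{-c_3d/4}\le e^{-cd}.$$

Assume that both conclusions hold. Part (b) is the conclusion of Lemma 3.9. For part (a), let $x$ be a unit vector with at most $s$ nonzero coordinates.

If $\|x\|_1\le\sqrt r$, then $\|Mx\|>\gamma d^{k/2}$ by Lemma 3.10. Otherwise, apply (b) with $S=\mathrm{supp}(x)$:
$$\|Mx\|\ge\frac{2\,d^{k/2}\|x\|_1}{3C\sqrt s}\ge\frac{2\,d^{k/2}}{3C}\sqrt{\frac rs}\ge\frac{\sqrt{2\eta}}{3C}\min\Big\{d^{k/2},\frac{d^k}{\sqrt{sL^k}}\Big\}.$$
This proves (a). □

## References

[1] N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi, and S. Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. In *NeurIPS* (2018).

[2] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128 (2018).

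[3] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC* (2014).

[4] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22 (2009).

[5] A. De. Lower bounds in differential privacy. In *TCC* (2012).

[6] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS* (2003).

[7] S. Dirksen, G. Lecué, and H. Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. *IEEE Trans. Inform. Theory* 64 (2018).

[8] C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. In *STOC* (2007).

[9] A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri–Rao products. arXiv:1905.09245 (2019).

[10] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26 (2010).

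[11] O. Guédon, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19 (2017).

[12] S. Kasiviswanathan, M. Rudelson, and A. Smith. The power of linear reconstruction attacks. In *SODA* (2013).

[13] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC* (2010).

[14] S. Khanna and C. R. Murthy. On the restricted isometry of the columnwise Khatri–Rao product. arXiv:1709.05789 (2017).

[15] D. Kogan, S. Nandy, and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515 (2024).

[16] G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145 (2021).

[17] K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858 (2026).

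[18] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32 (1986).

[19] N. Nisan and A. Ta-Shma. Extracting randomness: a survey and new constructions. *J. Comput. System Sci.* 58 (1999).

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] M. Rudelson. Row products of random matrices. *Adv. Math.* 231 (2012).

[22] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[23] M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159 (1987).

## A Tightness of the Bound: Proof of Theorem 2.3

We approximate the first column of $M$ by a combination of fewer than $s$ other columns. The coefficients come from extrapolating from weak correlation with $X_1$ to perfect correlation.

The bound $\sigma_{[s]}(M)\le d^{k/2}$ holds for every $A$. Since $L\le d$, this settles the case $s=1$. So let $n\ge s\ge2$, and condition on $X_1$. Below, $X$ is uniform on $\{0,1\}^d$.

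**Step 1: extrapolation.** For $t\in[0,1]$, consider the product law in which each bit agrees with the corresponding bit of $X_1$ with probability $(1+t)/2$. Let $f_t$ be its density with respect to the uniform law. Put $\tau=\sqrt{L/d}\le1$. For $t\le\tau$,
$$\mathbb Ef_t(X)=1,\qquad\mathbb Ef_t(X)^2=(1+t^2)^d\le e^L=en/s .$$

Each entry of $\mathbb E[f_t(X)X^{\otimes k}]$ is a polynomial in $t$ of degree at most $k$. At $t=1$ this tensor equals $X_1^{\otimes k}$.

Take the nodes $t_i=i\tau/k$ for $0\le i\le k$, and the Lagrange coefficients
$$\lambda_i=\prod_{j\ne i}\frac{1-t_j}{t_i-t_j},$$
which satisfy $|\lambda_i|\le(k/\tau)^k$. Put $f=\sum_i\lambda_if_{t_i}$ and $\Lambda=(k+1)(k/\tau)^k$. Then
$$\mathbb E[f(X)X^{\otimes k}]=X_1^{\otimes k},\qquad\mathbb E|f(X)|\le\Lambda,\qquad\mathbb Ef(X)^2\le\Lambda^2\,en/s .$$

**Step 2: sampling.** Let
$$p(x)=\min\Big\{1,\ \frac{\epsilon s\,|f(x)|}{2\Lambda(n-1)}\Big\}.$$
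Set $y_1=0$. Independently for each $j\ge2$, set $y_j=f(X_j)/\big((n-1)p(X_j)\big)$ with probability $p(X_j)$, and $y_j=0$ otherwise.

The expected size of the support of $y$ is at most $\epsilon s/2$. So $|\mathrm{supp}(y)|\le s-1$, except with probability $\epsilon/2$.

The vector $My$ is a sum of $n-1$ independent terms, and its mean is $X_1^{\otimes k}=Me_1$. With the convention $0/0=0$,
$$\mathbb E\|M(e_1-y)\|^2\le\frac{d^k}{n-1}\,\mathbb E\frac{f(X)^2}{p(X)}\le d^k\Big(\frac{\mathbb Ef(X)^2}{n-1}+\frac{2\Lambda\,\mathbb E|f(X)|}{\epsilon s}\Big)\le\frac{8\Lambda^2d^k}{\epsilon s}.$$
By Markov's inequality, except with probability $\epsilon/2$,
$$\|M(e_1-y)\|\le\frac{4\Lambda d^{k/2}}{\epsilon\sqrt s}=\frac{4(k+1)k^k}{\epsilon}\cdot\frac{d^k}{\sqrt{sL^k}} .$$
Outside the two exceptional events, $e_1-y$ has at most $s$ nonzero coordinates and norm at least $1$. This proves the theorem. □
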